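# The Price of Simplicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Korb and Nyberg (2006) concluded that once every variable in a linear system receives an intervention, the true causal model is among the simplest that fit, whether or not it is faithful. We show that this is false, and we determine how much intervention repairs it. With $k$ interventions per variable, minimizing the number of arcs identifies every linear system with at most $d$ parents per variable if and only if $d\le 2k$. No parameter values are excepted, and the learner need not know which variables are the interventions. For $k\ge2$ the guarantee tolerates an error of fit that does not shrink with the number of variables. If interventions have many targets and random strengths, $\Theta(d+\log n)$ of them in all are necessary and sufficient for $n$ variables. In discrete networks with unreliable interventions, the truth is always among the simplest models if and only if $d\le k+1$.

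**Keywords:** Causal discovery, simplicity, frugality, faithfulness, intervention, experimental design, Bayesian networks.

## 1 Introduction

Much of causal discovery consists in looking for the model with the fewest arcs that accounts for the data. The usual justification is faithfulness: if every independency in the data reflects the causal structure, then no false model fits with fewer arcs than the true one. Unfaithful parameter values have measure zero (Spirtes et al., 2000). But regulated and evolved systems can be tuned to just those values (Cartwright, 2001), and values close enough to mislead a finite sample are plentiful (Uhler et al., 2013).

Korb and Nyberg (2006) proposed a different justification. An investigator can add causes of her own, and perhaps doing so *makes* the truth simplest, however the system has been tuned. A preference for simplicity would then rest on the design of the experiment, which she controls.

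We show that their proposal fails as stated, and that it succeeds once enough interventions are added. Like them, we study acyclic systems without latent variables, and mainly linear ones.

## 2 Simplicity and Augmentation

A model is *fully augmented* when each variable is given one new parent, an intervention, which influences it without cutting off its other causes. Korb and Nyberg prove that the truth is then identified among models whose interventions are uncaused and have one child each. Their final claim, Principle 3′, is that simplicity can do nearly all the work of those restrictions. We may put it as follows.

**Principle 1 (Augmented Simplicity)** *No model that reproduces the fully augmented distribution has fewer arcs than the true one.*

To test this, take the example of Hesslow (1976), in which a pill promotes thrombosis directly and inhibits it by preventing pregnancy. Let there be three pills, with total dose $P$, and write $Y$ for pregnancy and $T$ for thrombosis. With independent standard normal errors, suppose the truth is

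$$Y=-P+I_Y+\varepsilon_Y,\qquad T=Y+P+I_T+\varepsilon_T .$$

Counting an intervention on each pill, this model has twelve arcs. Its equations can be rearranged as

$$T=I_Y+I_T+(\varepsilon_Y+\varepsilon_T),\qquad Y=-P+\tfrac12T+\tfrac12(I_Y-I_T)+\tfrac12(\varepsilon_Y-\varepsilon_T).$$

The two new errors are independent, so this is another path model with the same distribution. It says that thrombosis causes pregnancy, and it has eleven arcs. Principle 1 is false.

The argument for the principle assumed that every rival arises from the truth by Chickering transformations, which never remove arcs. A statement of that kind holds for faithful distributions (Chickering, 2002), but an augmented distribution can remain unfaithful. The identification theorems of Korb and Nyberg are unaffected.

In the example each pill saves the false model one arc, and each intervention on $Y$ or $T$ costs it one. More interventions would defeat this rival. The difficulty is to defeat all rivals, including those which exploit many cancellations at once, treat interventions as effects, or introduce feedback.

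Later work has not supplied such a guarantee. That the truth has the fewest arcs is now called *frugality*, or, with uniqueness up to Markov equivalence, the *sparsest Markov representation* condition. It is weaker than faithfulness, but it is adopted as an assumption (Raskutti and Uhler, 2018; Forster et al., 2018; Lam, 2023), or established outside an exceptional set of parameters (e.g., Asiaee et al., 2026). The search method of Squires et al. (2020) for unknown intervention targets assumes forms of faithfulness. Identification despite cancellation is possible by other means (Nyberg and Korb, 2006; Rothenhäusler et al., 2015; Li et al., 2023; Mazaheri et al., 2026), but those methods are told which variables or regimes are experimental and make use of that knowledge. Our learner sees only a joint distribution and counts arcs.

We borrow some tools. Equivalent Gaussian models are related by orthogonal transformations (see Ghassami et al., 2020). Orthogonal vectors cannot overlap in exactly one coordinate, a fact underlying work on sparse orthogonal matrices, where the Haar matrix is a standard example (Beasley et al., 1993; Cheon and Shader, 2000). The use of binary codes to choose experiments comes from Eberhardt et al. (2005) and Hyttinen et al. (2013).

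## 3 Definitions

**Definition 1** *A **path model** for a random vector $Z$ is an equation $CZ=\varepsilon$, where $\varepsilon$ is standard normal and the **equation matrix** $C$ is invertible with nonzero diagonal. It has an arc $z\to w$ when $z\ne w$ and $C_{wz}\neq0$. It is **recursive** if its graph is acyclic.*

Row $w$ is the usual equation for $w$, divided by the standard deviation of its error. The inverse covariance matrix, or *precision*, is $C^\top C$.

**Definition 2** *A **system** is a recursive path model on a set $V$ of $n$ variables. For $v\in V$, $d_v$ is its number of parents, and $F_v$ consists of $v$ and its parents.*

We fix a causal ordering of $V$, to which "earlier" and "later" refer.

**Definition 3** *An **augmentation** gives each $v\in V$ some number $k_v\ge0$ of new parents, the **interventions** on $v$, each with no parents and no other children. The set $E_v$ consists of $F_v$ and the interventions on $v$.*

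Interventions are not counted in $d_v$. We write $A$ for the equation matrix of the true augmented model, $K=A^\top A$ for its precision, and $N$ for its number of variables.

**Definition 4** *A model on the same variables as the true augmented model is **admissible** if it has the same distribution. It is **simplest** if it is admissible and no admissible model has fewer arcs.*

So $C$ is admissible when $C^\top C=K$. A rival may connect the variables in any way at all.

**Definition 5** *The **size** of a nonzero row is its number of nonzero entries, less one. The size of a matrix is the sum of the sizes of its nonzero rows.*

The size of an equation matrix is its number of arcs. In particular, $\operatorname{size}(A)=\sum_v(k_v+d_v)$.

**Definition 6** *Rescale the variables so that the columns of $A$ have length one. The **margin** $\beta$ is then the least absolute value of a nonzero entry of $A$.*

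On this scale the off-diagonal entries of $K$ are partial correlations with their signs reversed. The margin stays bounded away from zero, whatever $n$ may be, if the number of children per variable is bounded and the absolute coefficients and error variances lie in a fixed compact subset of $(0,\infty)$. Paths may cancel exactly.

**Definition 7** *A **design** is a list of target sets $S_1,\dots,S_m\subseteq V$. It augments a system $A_0X=\varepsilon$ to*
$$A_0X=\textstyle\sum_j\theta_jI_j+\varepsilon,$$
*where the $I_j$ are independent standard normal roots and each vector of **strengths** $\theta_j$ is supported on $S_j$.*

**Definition 8** *A **discrete system** is a Bayesian network with finitely many states per variable (at least two) and strictly positive tables, each depending on every parent. An **unreliable intervention** on $v$ is a root whose values are "idle" and the states of $v$, all with positive probability. When not idle it succeeds, independently of everything else, with a fixed probability in $(0,1)$. The variable takes the value of the first successful intervention in a fixed list, and follows its own table if none succeeds.*

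Interventions of this kind are discussed by Korb et al. (2004) and Eaton and Murphy (2007). In the discrete case a dag is admissible if the augmented distribution factorizes over it.

## 4 Results

Two propositions show what can go wrong.

**Proposition 1** *Let $Y,T\in V$ and $0\le s\le n-2$. Suppose that $\delta$ interventions act on exactly one of $Y$ and $T$. Then some system with at most $s+1$ parents per variable has, for all strengths, an admissible recursive rival which reverses the true arc $Y\to T$ and whose number of arcs exceeds the true number by at most $\delta-s$.*

*Proof.* Use the example of §2 with $s$ pills, leaving the other variables of $V$ unconnected. Replace $I_Y$ and $I_T$ by the weighted sums of the interventions on $Y$ and $T$. The rearrangement removes the $s$ arcs from the pills to $T$. It adds an arc only for an intervention which acted on exactly one of $Y$ and $T$. □

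**Proposition 2** *For every power of two $n\ge2$, some fully augmented system with more than $n^2/4$ arcs has an admissible recursive rival with at most $n\log_2n+n/2$ arcs.*

*Proof.* Put $s=n/2=2^t$. Take $s$ roots and $s$ other variables, numbered $1,\dots,s$. Let $b(u)$ be the largest power of two dividing $u$, and let $J_u=\{u-b(u)+1,\dots,u\}$. In rows $1,\dots,s$ of $A$, let column $u$ be the indicator of $J_u$, and let the column of each of the $s$ roots be all ones. This model is recursive and has more than $s^2$ arcs.

Multiply those rows by the orthogonal Haar matrix, whose row $s$ is constant and whose row $w<s$ is proportional to $1_{J_w}-1_{J_w+b(w)}$. This preserves $A^\top A$. Column $u$ is now nonzero in row $u$ and in at most $t$ other rows $w$, all with $b(w)>b(u)$. So the result is a recursive model. In these rows each of the $s$ roots has one entry, and each intervention on $1,\dots,s$ has $t+1$. Including the interventions on the roots, there are at most $s(2t+3)$ arcs. □

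A false model can therefore be far simpler than the truth. Nevertheless, one intervention for every two parents removes every such model.

**Theorem 1 (The Price of Simplicity)**

*(a) Suppose $d_v\le2k_v$ for every $v$. Then, for all parameter values, the simplest models, recursive or not, are the true model and those obtained from it by reversing arcs $y\to v$ where the intervention $y$ is the only parent of $v$.*

*(b) If $d\ge2k+1$, some system with at most $d$ parents and exactly $k$ interventions per variable has an admissible rival with a false arc within $V$ and no more arcs than the truth. If $d\ge 2k+2$, the rival has fewer arcs.*

*Proof.* Part (b) is Proposition 1 with $s=d-1$ and $\delta=2k$.

For (a), let $C^\top C=K$. Name the columns of $C$ after their variables, so that $\langle z,w\rangle=K_{zw}$. An intervention $y$ on $v$ occurs only in its own row of $A$ and in row $v$. Hence, for $z\neq y$,

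$$\langle y,z\rangle=A_{vy}A_{vz},\quad\text{which is nonzero exactly when }z\in E_v.\tag{1}$$

Say that two columns *meet* in a row if both are nonzero there.

**Step 1: Pruning.** Call a nonzero entry *shared* if its row contains another nonzero entry. Deleting a column lowers the size of a matrix by the number of shared entries in that column.

Starting from $C$, repeatedly delete any intervention column which currently has at least three shared entries. When none is left, discard all rows with fewer than two nonzero entries, and call the result $D$. Discarding these rows changes neither the size nor the inner products of distinct surviving columns.

Let $k'_v$ interventions on $v$ survive. Each has one or two nonzero entries in $D$, and

$$\operatorname{size}(C)\ge\operatorname{size}(D)+3\sum_v(k_v-k'_v).\tag{2}$$

Call $v$ *live* if $k'_v>0$ and *dead* otherwise. Let $R_v$ be the set of rows of $D$ in which some intervention on $v$ is nonzero.

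**Step 2: At most two variables share rows.** Suppose interventions $y$ on $u$ and $y'$ on $v\ne u$ meet in $D$. They are orthogonal, so they meet in two rows $r,r'$. They vanish elsewhere, and so form a basis for the vectors supported on those rows.

An intervention on a third variable is orthogonal to both, so it vanishes in $r$ and $r'$. Any other surviving intervention on $u$ meets $y$, by (1). It therefore meets $y'$, to which it is orthogonal, and so it too has support $\{r,r'\}$. The same holds for $v$.

Thus $R_u=R_v=\{r,r'\}$, and no other $R_w$ contains either row. Call $u,v$ a *pair*, and call a live variable *single* if it is in no pair.

**Step 3: Counting.** Charge each dead variable, single variable or pair three for each of its deleted columns, plus the size of its rows in $D$. By (2) and Step 2, the charges total at most $\operatorname{size}(C)$.

*A dead variable* is charged $3k_v\ge k_v+d_v$.

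*For a single variable* $v$, form the bipartite graph whose vertices are the rows in $R_v$ and the columns nonzero in them, and whose edges are the nonzero entries. By (1) it is connected and contains all $k'_v+d_v+1$ surviving columns of $E_v$. It therefore has at least $|R_v|+k'_v+d_v$ edges, and these rows have total size at least $k'_v+d_v$. The charge is at least
$$k_v+d_v+2(k_v-k'_v).$$

*For a pair*, let $v$ be later than $u$, so that $v\notin F_u$. Each surviving intervention on $u$ or $v$ has two entries in rows $r,r'$, and each member of $F_u\cup F_v$ has at least one. Column $v$ has two, since it is orthogonal to the interventions on $u$. Also
$$|F_u\cup F_v|\ge\max(d_u+2,\ d_v+1)\ge(d_u+d_v+3)/2.$$
So the charge is at least
$$2(k_u+k_v)+\tfrac12(d_u+d_v+1)>(k_u+d_u)+(k_v+d_v).$$

Summing gives $\operatorname{size}(C)\ge\operatorname{size}(A)$.

**Step 4: Equality.** Suppose the sizes are equal. Then all of the following hold:

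- There are no pairs.
- Every dead $v$ has $d_v=2k_v$.
- Every live $v$ keeps all its interventions, and its bipartite graph is a tree whose columns are exactly $E_v$.
- Every row of $D$ belongs to some $R_v$.

We need one observation about these trees. Suppose two columns meet in a row $r\in R_v$, and every other column of $E_v$ meets both of them within $R_v$. Then all of $E_v$ is nonzero in $r$, since otherwise there is a cycle. A second row would have two entries in $E_v$ and would also make a cycle. So $R_v=\{r\}$.

We claim that whenever $|E_v|\ge3$, the variable $v$ is live and $R_v$ is one row, equal up to sign to row $v$ of $A$. Proceed from later variables to earlier ones.

If $u\in V$ is a parent of $v$, then
$$\langle v,u\rangle=A_{vv}A_{vu}+\sum_{w\text{ a child of }v}A_{wv}A_{wu}.\tag{3}$$
In $D$, column $v$ is nonzero only in $R_v$ and in the sets $R_w$ of its children. Each child has $d_w\ge1$ and hence $k_w\ge1$, so by induction those sets contribute exactly the sum in (3). The rows in $R_v$ must contribute $A_{vv}A_{vu}\neq0$. So $v$ is live, and $u$ meets $v$ within $R_v$. If instead $d_v=0$, then $v$ is live because $d_v<2k_v$.

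In either case the observation applies to column $v$ and any intervention $y$ on $v$. So $R_v$ is one row, say $c$. Choose a third member $z$ of $E_v$. By (1) and the preceding paragraph, the products $c_yc_v$, $c_yc_z$ and $c_vc_z$ equal the corresponding products in row $v$ of $A$. Hence $c_y^2=A_{vy}^2$, and (1) determines the rest of the row. This proves the claim.

If $d_v=0$ and $k_v=1$, then $v$ is again live, and $R_v$ is one row with support $E_v$. So no column was deleted, and every row of $C$ not yet described has exactly one nonzero entry.

Cancel the rows identified in the claim from $C^\top C=A^\top A$. What remains is block diagonal. Its nonzero blocks are positive scalars, together with a positive definite $2\times2$ block on $E_v$ for each $v$ with $d_v=0$ and $k_v=1$. Each remaining row of $C$ lies within one block. The rows are linearly independent, so each block has as many rows as its rank. In a $2\times2$ block these are one full row and one row with a single entry, giving either $y\to v$ or $v\to y$.

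So, up to the order of its rows, $C$ has the zero pattern of one of the stated models. An acyclic pattern has only one row order with nonzero diagonal, since a second would give a directed cycle. Hence $C$ has one of the stated graphs. Each of them is admissible, because the joint distribution of $y$ and $v$ can be factorized in either order. □

The permitted reversals are the ones Korb and Nyberg noticed, and they leave every arc within $V$ correct. The counting and equality arguments use only covariances. They therefore also exclude all other linear rivals when the errors are not normal or the interventions are binary.

Data never deliver $K$ exactly. The next theorem shows that a false model as simple as the truth cannot even fit approximately.

**Theorem 2 (Stability)** *Suppose $k_v\ge\max(2,d_v/2)$ for every $v$. Use the scale of Definition 6, and put $\eta=\beta^6/1000$. If a path model has no more arcs than the truth, and its precision is within $\eta$ of $K$ in every entry, then it has the true graph.*

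**Corollary 1** *Under these conditions, the Kullback–Leibler divergence from the truth to any model with a false graph and no more arcs is at least $\eta^2/5$. Given $\beta$ and a sample of size $N+O(\beta^{-12}\log(N/\alpha))$, the model with the fewest arcs among those fitting within a suitable tolerance has the true graph with probability at least $1-\alpha$.*

The margin concerns the true equations alone. For comparison, the guarantee of van de Geer and Bühlmann (2013) with unrestricted error variances places conditions on the coefficients under every ordering of the variables.

Theorem 1 calls for about $nd/2$ interventions. Far fewer suffice if each has many targets. We now let the experimenter draw her strengths from any density, while the system's own parameters remain arbitrary.

**Theorem 3 (Many Targets)** *Let $1\le d<n$. There is a design with*
$$m=64\,(d+\lceil\log_2n\rceil+4)$$
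*such that, for every system with at most $d$ parents per variable and almost all strengths, the true model has fewer arcs than any other admissible recursive model. Every design with this property has $m\ge d-1+\log_2n$.*

Korb and Nyberg expected their ideas to carry over to discrete networks. Simplicity does carry over, at about twice the price.

**Theorem 4 (Discrete Networks)** *Consider discrete systems with at most $d$ parents and exactly $k\ge1$ unreliable interventions per variable. The true model is simplest in all of them if and only if $d\le k+1$. If $d\le k$, every simplest model has exactly the true arcs within $V$.*

The remaining proofs are in the Appendix. Two boundary questions are left open: whether a linear rival can be strictly simpler when $d=2k+1$, and whether a discrete rival with false arcs within $V$ can tie when $d=k+1$.

The exclusion of latent variables cannot be dropped. Let two variables each equal the sum $P$ of the same five causes, plus their interventions, plus an error of variance one. Introduce latent variables $L=P+e$ and $L'$, where $e$ and $L'$ have variance $1/4$. Replace $P$ by $L+L'$ in one equation and by $L-L'$ in the other, and halve both error variances. The observed distribution is unchanged, and nine arcs replace ten, however many interventions there are.

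Among linear models of the measured variables, however, Theorem 1 establishes a replacement for Principle 1:

**Principle 2 (Sufficiently Augmented Simplicity)** *If each variable receives at least half as many interventions as it has parents, then every simplest model has the system's true causal structure.*

## Appendix

### Proof of Theorem 2

Let $C$ be the model's equation matrix. Prune it to $D$ as in Step 1 of Theorem 1. Put $\tau=\beta^2/4$, so that $\eta<\tau^3/8$. Every column has length at most $1.1$. In absolute value, the inner products that vanish in (1) are now at most $\eta$, and the others are at least $3\tau$.

Call an entry *large* if its absolute value is at least $\tau$. Let $R_v$ now be the set of rows of $D$ where some intervention on $v$ is large.

*Pairs.* Suppose interventions $y$ on $u$ and $y'$ on $v\ne u$ are both large in row $r$. They must meet in a second row $r'$, with product at least $\tau^2-\eta$ in absolute value. So all four entries have absolute value at least $\tau^2/2$. Two facts follow.

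First, the cosine between $y$ and $y'$ is at most $\eta/\tau^2\le1/2$ in absolute value, so the Gram matrix of their unit vectors has eigenvalues at least $1/2$. An intervention on a third variable therefore has length at most $2\eta/\tau<\tau^2/2$ on rows $r,r'$.

Second, suppose a column has absolute inner product at least $3\tau$ with one of $y,y'$ and at most $\eta$ with the other. Then it is nonzero in both rows. A lone entry would have absolute value at least $2\tau$, making the second inner product at least $\tau^3>\eta$.

By the second fact, all surviving interventions on $u$ and $v$ have support $\{r,r'\}$, and the column of the later variable is nonzero in both rows. Set $R_u=R_v=\{r,r'\}$. By the first fact, these rows belong to no other single variable or pair. So the count for a pair in Step 3 stands.

*Single variables.* The entries of an intervention $y$ on $v$ that are not large contribute at most $1.1\sqrt2\,\tau<3\tau$ to any inner product. So $y$ meets every other surviving column of $E_v$ within $R_v$, and that count also stands.

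*Equality.* Since $\operatorname{size}(C)\le\operatorname{size}(A)$, the four conditions listed in Step 4 hold. A live $v$ has two interventions $y,y'$. Applying the tree observation to them shows that $R_v$ is one row $c$, with support $E_v$.

Put $\rho_z=c_z/A_{vz}$ for $z\in E_v$, and $\epsilon=\eta/\beta^2$. By (1), $|\rho_z\rho_{z'}-1|\le\epsilon$ whenever $z\ne z'$ and one of them is an intervention. For $z,z'\in F_v$,
$$\rho_z\rho_{z'}=\frac{(\rho_z\rho_y)(\rho_{z'}\rho_{y'})}{\rho_y\rho_{y'}},\qquad \rho_y^2=\frac{(\rho_y\rho_{y'})(\rho_y\rho_v)}{\rho_{y'}\rho_v}.$$
Both quantities are therefore within $4\epsilon$ of $1$.

Suppose some variable is dead, and let $v$ be the latest. It has a parent $u\in V$, since $d_v=2k_v$, and all its children are live. By the last estimate and the Cauchy–Schwarz inequality, the inner product of columns $v$ and $u$ in $D$ is within $4\epsilon$ of the sum over children in (3). It then differs from $K_{vu}$ by at least $\beta^2-4\epsilon>\eta$, a contradiction.

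So no column was deleted. Each intervention has squared entry at most $(1+4\epsilon)(1-\beta^2)<1-\eta$ in $D$. It must therefore occupy a further row of $C$ by itself. This accounts for all $N$ rows, so $C$ has the zero pattern of $A$ up to row order. As before, it has the true graph. □

### Proof of Corollary 1

Let $K'$ be the rival's precision and let $\lambda_i$ be the eigenvalues of $K^{-1/2}K'K^{-1/2}$. Since $K$ has unit diagonal, every entry of $K'-K$ has absolute value at most $\max_i|\lambda_i-1|$. By Theorem 2 this maximum exceeds $\eta$. The divergence is thus
$$\tfrac12\sum_i(\lambda_i-1-\ln\lambda_i)\ge\tfrac12\bigl(\eta-\ln(1+\eta)\bigr)\ge\eta^2/5.$$

Given $M$ observations $Z_i$, put $\nu=M-N+2$ and $\hat K=\nu(\sum_iZ_iZ_i^\top)^{-1}$. For each pair $B$ of coordinates, $\nu(\hat K_{BB})^{-1}$ is Wishart with $\nu$ degrees of freedom and scale $(K_{BB})^{-1}$ (Muirhead, 1982, Theorem 3.2.11). So $\hat K_{BB}=K_{BB}^{1/2}W^{-1}K_{BB}^{1/2}$, where $W$ is the sample second moment matrix of $\nu$ standard bivariate normals.

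Chi-squared tail bounds and a union bound now put every entry of $\hat K$ within $\eta/8$ of $K$, with probability at least $1-\alpha$, once $\nu$ exceeds an absolute constant times $\eta^{-2}\log(N/\alpha)$. Choose a model with the fewest arcs subject to the scale-free condition
$$|(C^\top C-\hat K)_{zw}|\le\tfrac{\eta}{4}\sqrt{\hat K_{zz}\hat K_{ww}}\quad\text{for all }z,w.$$
The truth satisfies this condition, and every model satisfying it has precision within $\eta$ of $K$. Apply Theorem 2. □

### Proof of Theorem 3

*Necessity.* Give each variable the binary word recording which $S_j$ contain it. By Proposition 1 with $s=d-1$, any two words differ in at least $d$ places. They remain distinct after deleting $d-1$ places, so $2^{m-d+1}\ge n$. (This is the Singleton bound.)

*The design.* Put $\ell=m/16$. We require:

- **(D1)** For any $u\ne v$, at least $2\ell$ target sets contain $v$ and omit $u$.
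- **(D2)** The union of any $\ell$ target sets omits fewer than $\ell$ variables.

Choose the sets independently and uniformly. By the Chernoff bound, (D1) fails with probability at most $n^2e^{-\ell/2}\le e^{-10}$. Condition (D2) fails with probability at most $2^mn^\ell2^{-\ell^2}\le2^{-4\ell}$. So a suitable design exists.

*Forced arcs.* Each ordering of the $n+m$ variables determines one admissible recursive model, and every such model arises in this way. It has an arc $z\to w$ exactly when $z$ precedes $w$ and the $(z,w)$ entry is nonzero in the precision of $w$ and its predecessors.

These finitely many entries are rational functions of the strengths, defined everywhere. So for almost all strengths, an arc is present if it is present for *some* strengths, zeros allowed. Fix such strengths and an ordering, and number $V$ as $1,\dots,n$ in that ordering.

With all strengths zero, the resulting model on $V$ has a lower triangular equation matrix $L=QA_0$, where $Q$ is orthogonal. Let $L_p$ be the leading $p\times p$ block of $L$, and $Q_p$ the first $p$ rows of $Q$. For general strengths,
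$$L_pX_{1:p}=\sum_jQ_p\theta_jI_j+\text{standard normal error}.$$
Put $h_j^p=L_p^\top Q_p\theta_j$, a vector of linear forms in $\theta_j$. Setting all but one or two of the $\theta_j$ to zero gives four rules.

1. If exactly $p$ members of $V$ precede $I_j$, and $h_j^p(u)\not\equiv0$, then $u\to I_j$. The precision entry is $-h_j^p(u)$.

2. If $I_j$ precedes $w$, and $Q_{wv}\ne0$ for some $v\in S_j$, then $I_j\to w$. The entry is $-h_j^w(w)=-L_{ww}(Q\theta_j)_w$.

3. If $I_j$ follows $w$, and $Q_{wv}\neq0$ for some $v\in S_j$, then $u\to w$ for each $u<w$ with $h_j^w(u)\not\equiv0$. The entry is a constant minus $h_j^w(u)h_j^w(w)/(1+\|Q_w\theta_j\|^2)$, so it is not constant.

4. If $v\in S_i\cap S_j$ with $i\ne j$, and $I_j$ follows some $w$ with $Q_{wv}\ne0$, then $I_i$ and $I_j$ are adjacent. The entry is $\langle Q_p\theta_i,Q_p\theta_j\rangle$ for some $p\ge w$. It is positive when both vectors of strengths are the unit vector at $v$.

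*Counting.* Expand $\det Q$ along its last row, choose a nonzero term, and repeat on the minor. This gives a bijection $\sigma:\{1,\dots,n\}\to V$ such that $Q_{w,\sigma(w)}\ne0$ for every $w$, and columns $\sigma(1),\dots,\sigma(p)$ of $Q_p$ are independent for every $p$. Hence, for any $U\subseteq V$, the columns of $L_p^\top Q_p$ indexed by $U$ have at least
$$|U\cap\{\sigma(1),\dots,\sigma(p)\}|\tag{4}$$
nonzero rows.

Suppose $p$ members of $V$ precede $I_j$. Rule 1 and (4) give an arc into $I_j$ for each $w\le p$ with $\sigma(w)\in S_j$. Rule 2 gives $I_j\to w$ for each $w>p$ with $\sigma(w)\in S_j$. These are $|S_j|$ arcs in all, as many as $I_j$ has in the true model.

Define the *credit* of $w$ as the number of arcs into it from $V$, or from interventions $I_j$ with $\sigma(w)\notin S_j$. None of these has yet been counted. We compare the credit of $w$ with $d_{\sigma(w)}$.

If row $w$ of $Q$ has one nonzero entry, then row $w$ of $L$ is, up to sign, row $\sigma(w)$ of $A_0$. So the credit is at least $d_{\sigma(w)}$.

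Otherwise $Q_{wv}\neq0$ for some $v\ne\sigma(w)$. By (D1), at least $2\ell$ interventions target $v$ and not $\sigma(w)$. There are two cases.

- If $\ell$ of them precede $w$, rule 2 gives credit at least $\ell>d$.
- If $\ell$ of them follow $w$, then rule 3, (4) and (D2) give credit at least $w-\ell$. Rule 4 also gives $\binom\ell2$ arcs between interventions.

Credit can thus fall short only in the last case, and only for $w\le\ell+d$. The total shortfall is at most $d(\ell+d)$, which is less than $\binom\ell2$ because $\ell\ge4d$. So if any row of $Q$ has two nonzero entries, the model has more arcs than the truth.

Finally, suppose $Q$ is a signed permutation matrix. Since $A_0$ is acyclic and $QA_0$ has nonzero diagonal, $Q$ is diagonal, and the ordering of $V$ is causal. The model has at least as many arcs as the truth, and equality forbids arcs between interventions. Every variable lies in at least two target sets, so by rule 4 every intervention then precedes its targets. The whole ordering is causal, and the model is the true one. □

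### Proof of Theorem 4

Let $H$ be admissible. A *family* of $H$ is a node, called its *head*, together with its parents. Let $I$ be an intervention on $v$, with success probability $\rho$.

**Fact 1.** *$I$ and $v$ are adjacent in $H$.*

Fix a state $a$ of $v$. For any configuration $z$ of all variables other than $I$, the probability $P(z\mid I=a)$ exceeds $P(z\mid I=\text{idle})$ if $v=a$ in $z$, and is smaller otherwise. These inequalities survive summing out any variables other than $v$. So $I$ and $v$ are dependent given every set of other variables, which is impossible for nonadjacent nodes of a dag.

**Fact 2.** *For each parent $u\in V$ of $v$, some family of $H$ contains $I$, $v$ and $u$.*

Otherwise $\log P$ is a sum of terms each omitting one of the three, so its mixed differences in those three variables vanish. Choose a state $a$ whose probability $p_a$ in the table of $v$ varies with $u$, and hold the other interventions on $v$ idle. Changing $I$ from idle to $a$ changes $\log P$ by a constant plus
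$$\log\bigl(1-\rho+\rho\,1[v=a]/p_a\bigr).$$
This varies with $u$ when $v=a$ and not when $v\neq a$, a contradiction.

*Sufficiency.* Assume $d\le k+1$. Call a true arc within $V$ *lost* if it is not in $H$. Call an arc of $H$ *new* unless it is a true arc within $V$ or joins an intervention to its target. By Fact 1, we must show that new arcs are at least as many as lost ones.

Let $v$ *own* the new arcs that leave interventions on $v$, and the arcs from members of $F_v\setminus\{v\}$ into interventions on $v$. No arc has two owners.

Suppose $v$ has lost $q_v\ge1$ parents. If each of them has an arc into an intervention on $v$, then $v$ owns at least $q_v$ arcs. Otherwise call $v$ *displaced*, and choose a lost parent $u$ with no such arc. For each $I$ on $v$, Fact 2 supplies a family whose head $c_I$ is neither $v$ nor an intervention on $v$. So $v$ owns the $k$ arcs $I\to c_I$.

Call a displaced $v$ *short* if it owns only these arcs and $q_v=d$. A displaced variable that is not short owns at least $q_v+(k+1-d)$ arcs. A short one owns one fewer than this. We shall find one further new arc for each short variable.

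For short $v$, fix an intervention $I$ on it and put $c(v)=c_I$. For any parent $u'$ of $v$, the family containing $I,v,u'$ is not headed by $v$, since $u'$ is lost. It is not headed by $I$, since $v$ would then own $u'\to I$. So its head is the only child of $I$ other than $v$, namely $c(v)$. The family of $c(v)$ thus contains all of $F_v$.

Fix a node $c$. Let $t$ be $c$ itself if $c\in V$, and its target otherwise. Arcs into $c$ from $V\setminus F_t$ are new and have no owner. Consider the short $v$ with $c(v)=c$, none of which is $t$.

- Each one later than $t$ supplies such an arc, $v\to c$.
- If $q\ge1$ of them are earlier than $t$, their sets $F_v$ together contain at least $d+q$ variables: themselves and the parents of the earliest. All of these are earlier than $t$ and are parents of $c$ in $H$. At most $d$ lie in $F_t$, so they supply $q$ further such arcs.

New arcs are therefore at least as many as lost ones.

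Now let $d\le k$, and suppose the two numbers are equal. Then no variable is displaced, and every new arc runs from $V$ into an intervention on a variable that has lost a parent. By Fact 2, every intervention on such a variable is a child of its target, and so has no children. Sum these interventions out. The remaining distribution factorizes over a subgraph of the true graph which omits every lost arc. But each table in that distribution still depends on every true parent, since it mixes the original table, with positive weight, with terms independent of those parents. So no arc is lost, and none is new.

*Necessity.* Let $d\ge k+2$. Take as roots $d-1$ fair bits, with parity $B$, and a variable $W$ uniform on $\{0,1\}^s$. For $1\le i\le s$, let $Y_i$ be $W_i\oplus B$, flipped independently with probability $1/4$. Let each intervention on $W$ give equal probability to all its non-idle values.

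With $W$ and its interventions summed out, the values that the $Y_i$ would take from their own tables are independent fair bits. They are also independent of the root bits and of the remaining interventions. So this marginal distribution needs only the arcs from interventions to their targets.

Now add $W$ as a child of the root bits, the $Y_i$, and the interventions on the $Y_i$. Then add each intervention on $W$ as a child of $W$ and of the interventions on $W$ already added. This model is admissible. Its number of arcs, less the true number, is
$$(d-1)+\binom k2-s(d-k-1),$$
which is negative for large $s$. □
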